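# Coefficientwise Shrinkage Needs Stretched-Exponential Redundancy to Denoise Signals with Jumps at the Minimax Rate in ε-Contaminated Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to make wavelet thresholding robust is to keep its structure (linear transform, scalar nonlinearities, reconstruction) and redesign the nonlinearities. We determine the limits of this approach. We allow any fixed transform with any number $M$ of coefficients, and any fixed measurable nonlinearities. The data are $K$ samples of a bounded, mean-zero signal of bounded variation in i.i.d. noise from the $\varepsilon$-contaminated normal family, with $\varepsilon\in(0,1)$ fixed. We prove that, up to powers of $\log K$, the worst-case mean squared error is at least

$$\max\{K^{-2/3},\ (K\log M)^{-1/2}\},$$

and that this is attained once $\log M\ge C\log^6K$. Polynomial redundancy therefore cannot improve on the exponent $1/2$ that linear filtering achieves in normal noise. The minimax exponent $2/3$ requires $\log M\geq K^{1/3-o(1)}$, although $M=K$ suffices without contamination. For piecewise constant signals with a bounded number of jumps, the critical size is $\log M=K^{1/2+o(1)}$.

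## 1 Introduction

Wavelet thresholding is valued because it suppresses noise without blurring discontinuities. For $K$ samples of a signal of bounded variation in normal noise, it attains the minimax mean squared error $K^{-2/3}$, while linear filters attain only $K^{-1/2}$ [1].

Schick and Krim [2] sought to extend the method to Huber's $\varepsilon$-contaminated normal family [3]. They derived a new threshold from a description length criterion. For bounded signals they added a second threshold, from above, which keeps the error bounded. Their estimate is still obtained by applying a scalar function to each coefficient of a linear transform. One may hope to improve it with a better function, a better basis, or a redundant transform such as those of [4, 5].

Later work has taken two routes. Averkamp and Houdré [6] showed that soft thresholding keeps its normal-noise performance when the noise is symmetric and has enough moments; see also [7] for polynomial tails. For heavier tails, the successful methods alter the structure. They take medians before or inside the transform [6, 8, 9], or they minimize a robust loss iteratively [10]. These results do not say whether altering the structure is necessary.

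We show that it is, unless the transform is enormously redundant, and we find the trade-off between redundancy and error. The table gives the best worst-case errors up to logarithmic factors, for fixed $\varepsilon$ and bounded mean-zero signals. The last two rows are our main contribution.

| Noise and estimator | Bounded variation | Piecewise constant, boundedly many jumps |
|---|---|---|
| Normal; thresholding with $M=K$ | $K^{-2/3}$ | $K^{-1}$ |
| Contaminated; any estimator | $K^{-2/3}$ | $K^{-1}$ |
| Contaminated; shrinkage with $M=K^{O(1)}$ | at least $K^{-1/2}$ | at least $K^{-1/2}$ |
| Contaminated; shrinkage with $\log M=K^\kappa$, $\kappa>0$ | $K^{-\min\{(1+\kappa)/2,\,2/3\}}$ | $K^{-\min\{1/2+\kappa,\,1\}}$ |

A shrinkage scheme is a network with one hidden layer, so the result is also a depth separation, related to those of Eldan and Shamir [11] and, under Gaussian measure, Bortolotto, Ganacim and Oliveira [12]. Those works exhibit particular functions that shallow networks cannot approximate. Here every good solution of a standard estimation problem is hard for them, with no restriction on weights or activations, and the hardness disappears when $\varepsilon=0$.

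Several tools are borrowed. Isolating a ridge function by differencing is classical [13]. Using random restrictions to turn degree bounds into size bounds comes from circuit complexity, as in Krause and Pudlák [14]; in our setting the outliers supply the restriction. The accompanying union bound is in the style of Haussler and Welzl [15]. The notion of coordinate degree is due to Hopkins, and we use the expansion of the likelihood ratio developed for it by Kunisky [16]. Characteristic functions have been used for robust location estimation by Kotekal and Gao [17], among others.

## 2 Problem Statement

Let $K=2^J\ge 8$. We observe

$$x_t=s_t+n_t,\qquad t=1,\dots,K,$$

where the $n_t$ are i.i.d. with a law in

$$\mathcal P_\varepsilon=\{(1-\varepsilon)\Phi+\varepsilon G:\ G\text{ any distribution on }\mathbb R\}.$$

Here $\Phi$ is the standard normal law and $0<\varepsilon<1$. The contamination acts on the samples, as in the observation model and numerical example of [2]. We do not adopt the working assumption of [2] that the transformed noise has the same law as the original noise. The family includes the normal mixtures

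$$F_\tau=(1-\varepsilon)\mathcal N(0,1)+\varepsilon\,\mathcal N(0,1+\tau^2),\qquad \tau>0 .$$

For $0\le p\le1$ and $8\le V\le K$, the signal class is

$$\mathcal B=\Big\{s\in[-1,1]^K:\ \sum_t s_t=0,\ \ \sum_{t<K}|s_{t+1}-s_t|^p\le V\Big\},$$

with $0^0=0$. Thus $p=1$ gives bounded variation, and $p=0$ gives signals with at most $V$ jumps. The mean is fixed because asymmetric contamination makes it unidentifiable. With $\|\cdot\|$ the Euclidean norm, put

$$R(\hat s;s,F)=\frac1K\,E\|\hat s(x)-s\|^2,\qquad R^*(\hat s)=\sup_{s\in\mathcal B,\ F\in\mathcal P_\varepsilon}R(\hat s;s,F).$$

A *shrinkage scheme of size $M$ and order $r$* is an estimator

$$\hat s(x)=\sum_{j=1}^M\eta_j(W_jx),\tag{1}$$

where each $W_j$ is an $r\times K$ matrix and each $\eta_j:\mathbb R^r\to\mathbb R^K$ is a Borel function. These may depend on $K,\varepsilon,p,V$, but not on the data. The scheme is *scalar* if $r=1$. Its *amplitude*, which may be infinite, is

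$$A=K^{-1/2}\sum_j\sup\|\eta_j\|.$$

Both estimators of [2] are scalar schemes of size $K$. Coefficientwise shrinkage in any frame, followed by any linear reconstruction, is also a scalar scheme. Rules that act jointly on blocks of $r$ coefficients have order $r$.

Finally, set $v=V/K$ and, for $N\ge1$,

$$\rho(N)=\max\big\{v^{2/(2+p)},\ v^{1/2}N^{-(2-p)/2}\big\}.\tag{2}$$

The second term attains the maximum exactly when $N\le v^{-1/(2+p)}$. We always have $\rho(N)\ge v\ge 8/K$.

## 3 Thresholding from Above Is Necessary

The upper threshold in [2] is a device for bounding the error. We first show that every scalar scheme with bounded error has such a device, even if unbounded terms in (1) are allowed to cancel one another.

We use Whitney's theorem [18]. If $\eta$ is bounded on a compact interval, then some polynomial of degree less than $M$ approximates it there uniformly to within $C_M\sup|\Delta_h^M\eta|$. The supremum is over the $M$th differences supported in the interval, and $C_M$ depends only on $M$.

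**Proposition 1.** *A scalar scheme of size $M$ with $R^*(\hat s)<\infty$ can be rewritten as a scalar scheme of size at most $M$ and finite amplitude.*

*Proof:* Fix $x\in\mathbb R^K$. Take $s=0$, and let $G$ be the empirical law of the entries of $x$. The observation equals $x$ with probability at least $(\varepsilon/K)^K$. Hence $\|\hat s(x)\|^2\le K(K/\varepsilon)^KR^*(\hat s)$, so $\hat s$ is bounded on $\mathbb R^K$.

Write $W_jx=\langle w_j,x\rangle$. Unless $\hat s$ is constant, we may merge terms so that the $w_j$ are nonzero and pairwise nonparallel. We again call their number $M$. It suffices to treat one output coordinate, so let the $\eta_j$ be real-valued and $|\hat s|\le B$.

Fix $i$. Choose vectors $e_1,\dots,e_M$ with $\langle w_i,e_j\rangle=1$ for all $j$, and $\langle w_j,e_j\rangle=0$ for $j\ne i$. Differencing $\hat s$ successively along $he_1,\dots,he_M$ removes every term except the $i$th. Therefore

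$$|\Delta_h^M\eta_i(a)|\le2^MB\qquad\text{for all }a,h\in\mathbb R.\tag{3}$$

The function $\eta_i$ is locally bounded. Indeed, given $X\ge1$, choose $b$ so that $\{|\eta_i|>b\}\cap[-X,X+M]$ has measure less than $1/M$. For each $|a|\le X$ there is then an $h\in(0,1)$ with $|\eta_i(a+kh)|\le b$ for $k=1,\dots,M$. By (3), $|\eta_i(a)|\le2^M(B+b)$.

Whitney's theorem now gives, for each $X$, a polynomial of degree less than $M$ within $C_M2^MB$ of $\eta_i$ on $[-X,X]$. These polynomials are uniformly bounded on $[-1,1]$. A subsequence therefore converges, as $X\to\infty$, to a polynomial $P_i$ such that $\eta_i-P_i$ is bounded on $\mathbb R$.

It follows that $\sum_jP_j(\langle w_j,x\rangle)$ is a bounded polynomial on $\mathbb R^K$, hence a constant. Replace each $\eta_j$ by $\eta_j-P_j$, and add this constant to the first term. ∎

## 4 The Effect of Outliers on a Bounded Scheme

A function on $\mathbb R^K$ has *coordinate degree at most $D$* if it is a finite sum of bounded Borel functions, each depending on at most $D$ coordinates.

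A coefficient that draws on many samples will almost certainly contain an outlier. The next result makes this precise. A bounded scheme can then do little better in contaminated noise than some function of low coordinate degree does in normal noise.

**Proposition 2.** *Let $\hat s$ have size $M$, order $r$ and amplitude $A<\infty$, and let*

$$D=\big\lceil\varepsilon^{-1}\log\big(2M(K+1)^r\big)\big\rceil.\tag{4}$$

*For each $\tau>0$ there is an estimator $f$ of coordinate degree at most $D$ such that, for all $s\in\mathcal B$,*

$$R(f;s,\Phi)^{1/2}\le\big(2R(\hat s;s,F_\tau)\big)^{1/2}+\frac{AK\sqrt{2r}}{\tau}.\tag{5}$$

*Proof:* For a vector $z$ and an index set $S$, let $z_S$ denote $z$ with its entries outside $S$ set to zero. Under $F_\tau$ we may write

$$x=z+\tau U_O,\qquad z=s+Z.$$

Here $Z$ and $U$ are standard normal vectors, and the set $O$ contains each index independently with probability $\varepsilon$. All three are independent.

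Let $W$ have columns $c_1,\dots,c_K\in\mathbb R^r$. For an index set $T$ with $|T|\le r$, let $S(W,T)$ be the set of $t$ for which $c_t$ cannot be written as $\sum_{i\in T}b_ic_i$ with all $|b_i|\le1$. Call $O$ *good* if it meets every set $S(W_j,T)$ that has more than $D$ elements. There are at most $M(K+1)^r$ such sets, so

$$P(O\text{ is not good})\le M(K+1)^re^{-\varepsilon D}\le\tfrac12 .$$

Fix a good $O$ and an index $j$. Among the columns of $W_j$ indexed by $O$, choose a basis of their span having maximal volume. Let $T_j\subset O$ index this basis; it is empty if the span is zero. By Cramer's rule, every column indexed by $O$ has coefficients of modulus at most one in this basis. Hence $S_j=S(W_j,T_j)$ is disjoint from $O$, and so $|S_j|\le D$.

By the definition of $S_j$,

$$W_jz=W_jz_{S_j}+W_j\beta$$

for some $\beta$ supported on $T_j$ with $\|\beta\|\le\sqrt r\,\|z\|_1$. Since $T_j\subset O$, Pinsker's inequality shows that the laws of $U_O+\beta/\tau$ and $U_O$ are within $\|\beta\|/\tau$ in $L^1$. Thus

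$$\big\|E_U\,\eta_j\big(W_j(z+\tau U_O)\big)-E_U\,\eta_j\big(W_j(z_{S_j}+\tau U_O)\big)\big\|\le\frac{\sqrt r\,\|z\|_1}{\tau}\sup\|\eta_j\|.\tag{6}$$

Taking expectations over $U$ and $O$, define

$$\bar s(z)=E\big[\hat s(z+\tau U_O)\mid O\text{ good}\big],\qquad f(z)=E\Big[\sum_j\eta_j\big(W_j(z_{S_j}+\tau U_O)\big)\ \Big|\ O\text{ good}\Big].$$

The sets $S_j$ depend on $O$ but not on $z$, so $f$ has coordinate degree at most $D$. Jensen's inequality gives $R(\bar s;s,\Phi)\le2R(\hat s;s,F_\tau)$. By (6),

$$K^{-1/2}\|f(z)-\bar s(z)\|\le A\sqrt r\,\|z\|_1/\tau .$$

Since $E\|z\|_1^2\le K\,E\|z\|^2\le2K^2$, the triangle inequality gives (5). ∎

## 5 The Minimax Lower Bound

A threshold must suppress a coefficient that is zero and pass one that is large. We show that a function of low coordinate degree cannot do both accurately. In this section $D\ge1$ is an integer and

$$N=D(J+12).\tag{7}$$

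We use the Fejér kernel

$$k_N(a)=\sum_{|j|<N}\Big(1-\frac{|j|}N\Big)e^{ija}=\frac{\sin^2(Na/2)}{N\sin^2(a/2)}.$$

It is even and nonnegative, with $k_N(0)=N$. Its mean over a period is $1$, and the mean of $k_N^2$ is $(2N^2+1)/(3N)\in[2N/3,N]$.

Let $\nu$ be the law of $\sin a$ when $a\in[-\pi,\pi]$ has density proportional to $k_N^2$. Since $k_N(a)\sin^2a\le4/N$,

$$\int\theta^2\,d\nu(\theta)\le\frac6{N^2}.\tag{8}$$

**Proposition 3.** *Let $m\le K$ and $h\in\{-1,1\}^m$, and let $Z$ be standard normal in $\mathbb R^m$. If $f:\mathbb R^m\to\mathbb R$ has coordinate degree at most $D$, then*

$$Ef(Z)^2\ge\frac1{4m}\qquad\text{or}\qquad\int E\big(f(\theta h+Z)-\theta\big)^2d\nu(\theta)\ge\frac1{100N^2}.$$

*Proof:* Suppose that $Ef(Z)^2<1/(4m)$. The mean response is

$$\mu(\theta)=Ef(\theta h+Z)=E\Big[f(Z)\prod_{t=1}^m(1+\xi_t)\Big],\qquad\xi_t=e^{\theta h_tZ_t-\theta^2/2}-1 .$$

The last expression extends $\mu$ to an entire function. By Cauchy–Schwarz, $|\mu'(0)|=|E[f(Z)\langle h,Z\rangle]|\le1/2$.

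For complex $\theta$ the $\xi_t$ are independent, with $E\xi_t=0$ and $E|\xi_t|^2=e^{|\theta|^2}-1$. The products $\prod_{t\in S}\xi_t$ are mutually orthogonal, and those with $|S|>D$ are orthogonal to $f$. Using $\binom md\le\binom Ddm^d$ for $d\le D$, we get

$$|\mu(\theta)|^2\le Ef(Z)^2\sum_{d\le D}\binom md\big(e^{|\theta|^2}-1\big)^d\le\tfrac14\big(me^{|\theta|^2}\big)^D .$$

On $|\theta|=2$ this gives $|\mu|\le2^{N/2-1}$. Let $\mu_N$ be the Taylor polynomial of $\mu$ of degree $N$. By Cauchy's estimates, and because $N\ge12$,

$$\sup_{[-1,1]}|\mu-\mu_N|\le2^{-N/2-1}\le\frac1{10N}.\tag{9}$$

Put $Q(\theta)=\theta-\mu_N(\theta)$ and $H(a)=Q(\sin a)\,k_N(a)$. Then $H$ is a trigonometric polynomial of degree less than $2N$, and $|H'(0)|=N|Q'(0)|\ge N/2$. Cauchy–Schwarz and Parseval give

$$\frac{N^2}4\le\Big(\sum_{|j|<2N}j^2\Big)\frac1{2\pi}\int_{-\pi}^{\pi}H^2\le\frac{16N^3}3\cdot N\int Q^2d\nu .$$

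Hence $\|Q\|_{L^2(\nu)}\ge1/(5N)$. By (9), the bias $\mu(\theta)-\theta$ has $L^2(\nu)$ norm at least $1/(10N)$, which gives the second alternative. ∎

We now apply this to many Haar coefficients at once. For a dyadic interval $I$ of length at least 2, let $h_I$ equal $1$ on its left half, $-1$ on its right half, and $0$ elsewhere.

**Proposition 4.** *Every estimator $f$ satisfies $\sup_{s\in\mathcal B}R(f;s,\Phi)\ge v^{2/(2+p)}/60$. If $f$ has coordinate degree at most $D$, then*

$$\sup_{s\in\mathcal B}R(f;s,\Phi)\ge\frac{\rho(N)}{8000}.$$

*Proof:* For a dyadic length $m\in[2,K]$, consider signals $s=\sum_{|I|=m}\theta_Ih_I$ with $|\theta_I|\le1$. Since $|\cdot|^p$ is subadditive, $s\in\mathcal B$ whenever

$$4\sum_I|\theta_I|^p\le V.\tag{10}$$

With $f_I=\langle f,h_I\rangle/m$, Bessel's inequality gives

$$\frac1K\|f-s\|^2\ge\frac mK\sum_I(f_I-\theta_I)^2.\tag{11}$$

For the first claim we use the standard hypercube argument. Let $m_1=(4/v)^{2/(2+p)}\in[2,K/2]$, and choose $m\in[m_1,2m_1)$. Take $\theta_I=\pm m^{-1/2}$ with independent fair signs, so that (10) holds. Any guess of the sign of $\theta_I$ is wrong with probability at least $\Phi(-1)$. By (11), the average risk is at least $\Phi(-1)/m\ge v^{2/(2+p)}/60$.

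For the second claim, write $\rho=\rho(N)$.

**Case 1.** When $N\ge v^{-1/(2+p)}$, we have $\rho=v^{2/(2+p)}$, and the first claim suffices.

**Case 2.** When $N<v^{-1/(2+p)}$, we have $\rho^2=vN^{p-2}$ and $2\le1/\rho\le K/8$. Choose $m\in[1/\rho,2/\rho)$ and set

$$q=\frac{mvN^p}{40}\le\frac{v^{1/2}N^{1+p/2}}{20}\le\frac1{20}.$$

Draw the $\theta_I$ independently from $(1-q)\delta_0+q\nu$. By (8), $\int|\theta|^pd\nu\le\frac52N^{-p}$. The left side of (10) therefore has mean at most $V/4$.

By Markov's inequality, the event

$$\mathcal E_I=\Big\{4\sum_{I'\ne I}|\theta_{I'}|^p\le V/2\Big\}$$

has probability at least $1/2$. On this event (10) holds whatever the value of $\theta_I$, since $V\ge8$.

Condition on the signal and the noise outside $I$. This determines whether $\mathcal E_I$ occurs, and it makes $f_I$ a function of coordinate degree at most $D$ of the samples in $I$. By Proposition 3, the conditional mean of $(f_I-\theta_I)^2$ is at least

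$$\min\Big\{\frac{1-q}{4m},\ \frac q{100N^2}\Big\}=\min\Big\{\frac{1-q}{4m},\ \frac{m\rho^2}{4000}\Big\}\ge\frac\rho{4000}.$$

Hence, by (11),

$$\sup_{s\in\mathcal B}R(f;s,\Phi)\ge\frac mK\sum_IE\big[\mathbf 1_{\mathcal E_I}(f_I-\theta_I)^2\big]\ge\frac\rho{8000}.\qquad∎$$

Combining these results, we obtain the lower bound.

**Theorem 1.** *Let $\hat s$ be a scheme of size $M$ and order $r$, and let*

$$N=(J+12)\big\lceil\varepsilon^{-1}\log\big(2M(K+1)^r\big)\big\rceil.$$

*(a) If $\hat s$ has finite amplitude $A$ and $\tau\ge100A\sqrt r\,K^{3/2}$, then*

$$\sup_{s\in\mathcal B}R(\hat s;s,F_\tau)\ge\rho(N)/64000.$$

*(b) If $\hat s$ is scalar, then $R^*(\hat s)\ge\rho(N)/64000$, with no assumption on its amplitude.*

*Proof:* Let $B=\rho(N)/8000$, so that $B\ge1/(1000K)$. Under the condition in (a), the last term of (5) is at most $\sqrt2/(100\sqrt K)\le\sqrt B/2$. Propositions 2 and 4 then give $2\sup_sR(\hat s;s,F_\tau)\ge B/4$, which is (a).

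For (b), we may assume $R^*(\hat s)<\infty$. By Proposition 1 we may then assume $A<\infty$. Now apply (a), noting that $F_\tau\in\mathcal P_\varepsilon$. ∎

In particular, scalar schemes with $M\ge K$ satisfy

$$R^*(\hat s)\ge\frac{c\,\varepsilon}{\log K}\,\rho(\log M),\tag{12}$$

where $c>0$ is an absolute constant.

Part (a) shows that the obstacle is not ignorance of the noise law. If the amplitude is polynomial in $K$, the bound already holds under one known mixture of two centered normals with a polynomial variance ratio. It holds even for a scheme designed for that mixture.

## 6 Attaining the Bound

Our construction denoises a few bounded periodic functions of the data and recovers the signal from their phases. Polynomial approximation then turns the whole procedure into a single sum of the form (1).

Call a smooth function *Gevrey* if, on each compact set, $|\partial^\alpha g|\le B^{|\alpha|+1}(\alpha!)^2$ for some $B$ and all multi-indices $\alpha$. We use the following standard facts [19, Chapter 1].

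- Real-analytic functions are Gevrey, and the class is closed under sums, products and composition.
- For a compact subset of an open set, there is a Gevrey cutoff with values in $[0,1]$ that equals $1$ on the former and is compactly supported in the latter.
- A compactly supported Gevrey function satisfies $|\hat g(\xi)|\le Be^{-b\|\xi\|^{1/2}}$ for some $B,b>0$.

**Proposition 5.** *Let $g:\mathbb R^d\to\mathbb R$ be Gevrey with compact support. For every $X\ge1$ there is a real polynomial of degree at most $C_gX\log^2K$ that is within $K^{-2}$ of $g$ on $[-X,X]^d$.*

*Proof:* Restrict the Fourier inversion integral to $\|\xi\|\le\Omega=C\log^2K$. For $C$ large, depending on $g$, the error is at most $K^{-2}/2$. On the cube, $|\langle\xi,y\rangle|\le\sqrt d\,X\Omega$. Replace $e^{i\langle\xi,y\rangle}$ by the first $n=\lceil e^2\sqrt d\,X\Omega\rceil$ terms of its Taylor series. The remainder is at most $(e\sqrt d\,X\Omega/n)^n\le e^{-n}$, which contributes at most $K^{-2}/2$ to the integral when $C$ is large. Take real parts. ∎

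**Theorem 2.** *For each $\varepsilon\in(0,1)$ there is a constant $C$, depending only on $\varepsilon$, with the following properties.*

*(a) Some estimator that uses at most $CK^2$ arithmetic operations and evaluations of fixed smooth functions satisfies $R^*(\hat s)\le Cv^{2/(2+p)}\log^2K$.*

*(b) If $\log M\ge C\log^6K$, some scalar scheme of size at most $M$ and finite amplitude satisfies*

$$R^*(\hat s)\le C\rho(\log M)\log^8K.$$

*Proof:* Throughout, constants depend only on $\varepsilon$.

*Step 1: recovering the signal from phases.* Let $L=\lceil4/(1-\varepsilon)\rceil$, $\omega=1/(2L)$ and $\varphi_\ell=Ee^{i\ell\omega n_1}$. Define

$$y_t=(e^{i\ell\omega x_t})_{\ell=1}^L,\qquad u_t=Ey_t=(\varphi_\ell e^{i\ell\omega s_t})_{\ell=1}^L .$$

Let $Z_1$ be standard normal. Since $k_L\ge0$,

$$1+L\max_\ell|\varphi_\ell|\ge Ek_L(\omega n_1)\ge(1-\varepsilon)Ek_L(\omega Z_1)\ge(1-\varepsilon)Le^{-1/8}.$$

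Thus $\max_\ell|\varphi_\ell|\ge(1-\varepsilon)/2$ for every $F\in\mathcal P_\varepsilon$.

Let $\chi$ be a Gevrey cutoff on $\mathbb C$, supported in the open right half-plane and equal to $1$ on

$$\{\zeta:\ (1-\varepsilon)^2/4\le|\zeta|\le1,\ |\arg\zeta|\le1\}.$$

Let $\chi_0$ be a Gevrey cutoff equal to $1$ on the closed unit polydisc of $\mathbb C^{2L}$. For $b,b'\in\mathbb C^L$, put $\zeta_\ell=b_\ell\overline{b'_\ell}$ and

$$\Gamma(b,b')=\chi_0(b,b')\sum_{\ell=1}^L\frac{\chi(\zeta_\ell)\arg\zeta_\ell}{\ell\omega}\prod_{k<\ell}\big(1-\chi(\zeta_k)\big),$$

where $\chi(\zeta)\arg\zeta$ is zero off the support of $\chi$. The function $\Gamma$ is Gevrey with compact support, and in particular Lipschitz.

At $(b,b')=(u_t,u_{t'})$ we have $\zeta_\ell=|\varphi_\ell|^2e^{i\ell\omega(s_t-s_{t'})}$, and $\ell\omega|s_t-s_{t'}|\le1$. At least one $\chi(\zeta_\ell)$ equals $1$, so the weights $\chi(\zeta_\ell)\prod_{k<\ell}(1-\chi(\zeta_k))$ sum to one. Therefore $\Gamma(u_t,u_{t'})=s_t-s_{t'}$.

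Given estimates $\hat u_t$, set

$$\hat s_t=\frac1K\sum_{t'}\Gamma(\hat u_t,\hat u_{t'}).\tag{13}$$

Since $\sum_ts_t=0$ and $\Gamma$ is Lipschitz,

$$\|\hat s-s\|^2\le C\sum_t\|\hat u_t-u_t\|^2.\tag{14}$$

*Step 2: thresholding with a floor.* Fix $\delta\in[v^{1/(2+p)},1]$, and write $\rho=\rho(1/\delta)=v^{1/2}\delta^{(2-p)/2}$. We treat the $2L$ real coordinates of $y_t$ separately. In this step, then, $y\in[-1,1]^K$ has independent entries, and its mean $u$ satisfies $|u_t-u_{t'}|\le|s_t-s_{t'}|$.

For a dyadic interval $I$ of length $m$, let $a_I=\langle y,h_I\rangle/m$ and $\theta_I=Ea_I$. The quantity $|\theta_I|$ is at most the total variation of $s$ within $I$. Hence

$$\sum_{|I|=m}|\theta_I|^p\le V.\tag{15}$$

Let $\chi_1$ be a Gevrey cutoff equal to $1$ on $[-1,1]$ and supported in $[-2,2]$, and put $g(a)=a\chi_1(a)$. With $\lambda_m=\max\{\delta,(32\log K/m)^{1/2}\}$, define

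$$\hat\theta_I=\begin{cases}a_I,&m>1/\rho,\\ a_I-\lambda_m\,g(a_I/\lambda_m),&m\le1/\rho,\end{cases}\qquad\hat u=\bar y+\sum_I\hat\theta_Ih_I,$$

where $\bar y$ is the sample mean. By orthogonality,

$$\frac1KE\|\hat u-u\|^2=\operatorname{Var}\bar y+\sum_m\frac mK\sum_{|I|=m}E(\hat\theta_I-\theta_I)^2 .$$

The first term is at most $1/K\le\rho$. Each level with $m>1/\rho$ contributes at most $1/m\le\rho$.

Now let $m\le1/\rho$. By Hoeffding's inequality, $|a_I-\theta_I|\le\lambda_m/2$ except with probability at most $2K^{-4}$. When this inequality holds, the error $|\hat\theta_I-\theta_I|$ is at most $5\lambda_m/2$, and it equals $|\theta_I|$ if $|\theta_I|\le\lambda_m/2$. The error never exceeds $2$. Thus

$$E(\hat\theta_I-\theta_I)^2\le25\min\{\theta_I^2,\lambda_m^2/4\}+8K^{-4}\le25|\theta_I|^p\lambda_m^{2-p}+8K^{-4}.$$

By (15), the level contributes at most

$$25v\big(m\delta^{2-p}+32\,m^{p/2}\log K\big)+8K^{-4}\le C\rho\log K .$$

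Here we used $m\le1/\rho$, $v\delta^{2-p}=\rho^2$ and $v\le\rho^{1+p/2}$. Summing over the $J$ levels and applying (14), we obtain

$$R^*(\hat s)\le C\rho(1/\delta)\log^2K.\tag{16}$$

The choice $\delta=v^{1/(2+p)}$ proves (a).

*Step 3: reduction to a scalar scheme.* The arguments of $g$ lie in $[-1/\delta,1/\delta]$. Use Proposition 5 to replace $g$ there by a polynomial of degree at most $C\delta^{-1}\log^2K$. For every $x\in\mathbb R^K$, each coordinate of $\hat u_t$ changes by at most $C/K$ and remains bounded by $C\log K$.

Next replace $\Gamma$, on the corresponding cube, by a polynomial of degree at most $C\log^3K$. Together the two replacements change each $\hat s_t$ in (13) by at most $C/K$, so (16) still holds.

The resulting estimator is a polynomial of degree $n\le C\delta^{-1}\log^5K$ in the $2LK$ quantities $e^{\pm i\ell\omega x_t}$. Each monomial has the form $e^{i\langle w,x\rangle}$, and there are at most $(2LK+1)^n$ monomials. Since the estimator is real,

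$$\hat s(x)=\sum_w\operatorname{Re}\big(b_we^{i\langle w,x\rangle}\big),\qquad b_w\in\mathbb C^K .$$

This is a scalar scheme of finite amplitude. The logarithm of its size is at most $C_1\delta^{-1}\log^6K$ for some constant $C_1\ge1$.

When $\log M\ge C_1\log^6K$, take

$$\delta=\max\big\{v^{1/(2+p)},\ C_1\log^6K/\log M\big\}\le1 .$$

The size is then at most $M$, and $\rho(1/\delta)\le C_1\rho(\log M)\log^6K$. With (16), this proves (b). ∎

## 7 Conclusion

For fixed $\varepsilon$ and $\log M\ge C\log^6K$, inequality (12) and Theorem 2 show that the best scalar scheme of size $M$ has worst-case error

$$\max\Big\{(V/K)^{2/(2+p)},\ (V/K)^{1/2}(\log M)^{-(2-p)/2}\Big\}$$

up to powers of $\log K$. For smaller $M$ the lower bound still holds, but we do not claim that it is attained.

With $V$ fixed, no choice of thresholds, nonlinearities or polynomially redundant transform takes the method of [2] beyond the exponent $1/2$. By Theorem 1(a), the same holds for polynomially many bounded rules acting on blocks of polylogarithmic size. Scalar schemes reach the minimax exponent only at $\log M=K^{1/(2+p)+o(1)}$.

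The lower bound concerns a single fixed stage of nonlinearities, and does not cover data-driven thresholds or bases. Theorem 2(a) shows that a few successive stages recover the minimax exponent at polynomial cost, for every $\varepsilon<1$.
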